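# A short convergence proof for curvilinear searches using negative curvature

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the convergence theorem of Olivares, Moguerza and Prieto for curvilinear searches. The objective function is assumed to be twice continuously differentiable with a compact level set, and the search directions to be bounded and to provide sufficient descent or sufficient negative curvature. Under these conditions the gradient and the negative part of the smallest Hessian eigenvalue tend to zero. One chain of inequalities yields the existence of a steplength and a lower bound for it, both for a Wolfe-type search and for backtracking. The proof uses no Taylor remainders, Lipschitz constants or subsequences.

*Keywords:* Unconstrained optimization; Negative curvature; Curvilinear search; Global convergence

## 1. Introduction

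We are concerned with linesearch methods for the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ has continuous second derivatives and need not be convex.

A method for (1) can avoid limit points with an indefinite Hessian by combining a descent direction $s$ with a direction of negative curvature $d$. McCormick [4] extended Armijo's rule to such pairs. Moré and Sorensen [5] analyzed searches along the parabola $x+\alpha^2s+\alpha d$, and Goldfarb [3] studied related paths. Ferris et al. [2] introduced a nonmonotone version. More recently, Donnini et al. [1] have established first-order convergence for backtracking along general curves.

Olivares et al. [7] allow general weight functions for the two directions, and impose a joint condition on the pair, so that either direction may be discarded in a given iteration. Their main result, Theorem 1 in [7], states that the gradients tend to zero and, if all critical points in the level set satisfy the second-order sufficient condition, that the negative curvature also vanishes in the limit. It assumes a compact level set and a Lipschitz-continuous Hessian.

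Our aim is to prove this theorem as simply as possible. While the second derivative of $f$ along the search curve stays close to a negative initial value, the function decreases too fast for the search to stop. By uniform continuity, every iteration in which that initial value is at most $-\varepsilon$ reduces $f$ by a fixed amount, so there are finitely many such iterations. Neither Lipschitz continuity nor the second-order sufficient condition is needed. The use of the continuity of this second derivative is due to Moré and Sorensen [5], whose argument is the closest to ours.

Section 2 fixes the notation. Section 3 contains the complete proof, which relies on no result from the literature. Section 4 compares it with the proofs in [5,7], and Section 5 closes the paper.

## 2. Basic definitions

Our only assumption on $f$, apart from its smoothness, concerns the starting point $x_0$.

**A1.** The set $\mathscr L=\{x: f(x)\le f(x_0)\}$ is compact.

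At an iterate $x_k$ we write $g_k=\nabla f(x_k)$, $H_k=\nabla^2f(x_k)$ and $\lambda_k=\min(0,\lambda_{\min}(H_k))$. We call $(s_k,d_k)$ a descent pair if

$$g_k^{\mathrm T}s_k\le0,\qquad g_k^{\mathrm T}d_k\le0,\qquad d_k^{\mathrm T}H_kd_k\le0. \tag{2}$$

This includes the pairs in [7], for which $d_k=0$ or $d_k^{\mathrm T}H_kd_k<0$.

Let the weight functions $\phi_1,\phi_2$ be twice continuously differentiable on an interval containing $[0,1]$, with $\phi_1(0)=\phi_2(0)=0$. We define

$$x_k(\alpha)=x_k+\phi_1(\alpha)s_k+\phi_2(\alpha)d_k,\qquad \psi_k(\alpha)=f(x_k(\alpha)), \tag{3}$$

and the iteration is $x_{k+1}=x_k(\alpha_k)$ for a steplength $\alpha_k>0$.

## 3. The curvilinear search

We first consider a single iteration and omit the index $k$. Assume that $\psi'(0)\le0$ and $\psi''(0)\le0$, and let

$$m(\alpha)=\psi'(0)\alpha+\tfrac12\psi''(0)\alpha^2 .$$

Both $m$ and $m'$ are nonpositive for $\alpha\ge0$. For fixed $0<\gamma_1<\gamma_2<1$, the steplength conditions of [7] are

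$$\psi(\alpha)\le\psi(0)+\gamma_1m(\alpha), \tag{4}$$

$$\psi'(\alpha)\ge\gamma_2\min(m'(\alpha),0)=\gamma_2m'(\alpha). \tag{5}$$

The *general search* returns $\alpha=1$ if this value satisfies (4), and otherwise any $\alpha>0$ satisfying (4) and (5). The *backtracking search* with parameter $\delta\in(0,1)$ returns the first of $1,\delta,\delta^2,\dots$ that satisfies (4).

**Lemma 1.** *Let $\psi$ be twice continuously differentiable on $[0,1]$, with $\psi'(0)\le0$ and $\psi''(0)<0$. If $\tau\in(0,1]$ and*

$$\psi''(\alpha)<\gamma_2\psi''(0)\quad\text{for all }\alpha\in[0,\tau], \tag{6}$$

*then (5) fails and (4) holds strictly at every $\alpha\in(0,\tau]$.*

**Proof.** Integrating (6), and using $\psi'(0)\le0$ and $m'\le0$, we obtain on $(0,\tau]$

$$\psi'(\alpha)<\psi'(0)+\gamma_2\psi''(0)\alpha\le\gamma_2m'(\alpha)\le\gamma_1m'(\alpha). \tag{7}$$

Thus (5) fails, and integrating (7) gives (4) with strict inequality. $\square$

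**Corollary 1.** *Under the hypotheses of Lemma 1, both searches are well defined. The general search returns $\alpha\ge\tau$, and the backtracking search returns $\alpha\ge\delta\tau$.*

**Proof.** The first bound holds because (5) fails on $(0,\tau]$. Backtracking terminates with the stated bound because some power of $\delta$ lies in $(\delta\tau,\tau]$, where (4) holds.

For existence in the general search, suppose that (4) fails at $1$. The function $\psi-\psi(0)-\gamma_1m$ is then zero at $0$, negative at $\tau$ and positive at $1$. Its minimizer on $[0,1]$ is therefore interior, and satisfies both (4) and $\psi'=\gamma_1m'\ge\gamma_2m'$. $\square$

We now state the conditions on the algorithm, keeping the labels used in [7].

**C1.** The weights satisfy $\phi_1'(0)=0$, $\phi_1''(0)>0$, $\phi_2'(0)>0$ and $\phi_2''(0)\ge0$.

**C2.** Each $\alpha_k$ is obtained from the general search applied to $\psi_k$.

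**C3.** There are constants $\bar c_1,\bar c_2\ge0$ and $\bar c_3,\bar\theta>0$ such that each $(s_k,d_k)$ is a descent pair with $\|s_k\|\le\bar c_1\|g_k\|$, $\|d_k\|\le\bar c_2$ and

$$\min(w_k,\ d_k^{\mathrm T}H_kd_k)\le\min(-\bar c_3\|g_k\|,\ \bar\theta\lambda_k), \tag{8}$$

where $w_k=g_k^{\mathrm T}s_k/\|g_k\|$ if $g_k\ne0$, and $w_k=0$ otherwise.

By C1, (2) and the chain rule, $\psi_k'(0)=\phi_2'(0)\,g_k^{\mathrm T}d_k\le0$, and

$$\psi_k''(0)=\phi_1''(0)\,g_k^{\mathrm T}s_k+\phi_2'(0)^2\,d_k^{\mathrm T}H_kd_k+\phi_2''(0)\,g_k^{\mathrm T}d_k \tag{9}$$

is a sum of three nonpositive terms. If $\psi_k''(0)<0$, then (6) holds for small $\tau$, so a steplength exists. If $\psi_k''(0)=0$, then (8) and (9) give $g_k=0$ and $\lambda_k=0$, and the method may stop.

**Theorem 1.** *Let $f:\mathbb R^n\to\mathbb R$ be twice continuously differentiable and satisfy A1, and let $\{x_k\}$ be generated under C1–C3. Then*

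$$\lim_{k\to\infty}g_k=0\qquad\text{and}\qquad\lim_{k\to\infty}\lambda_k=0 .$$

*The same holds if backtracking replaces the general search in C2.*

**Proof.** By (4) the values $f(x_k)$ are nonincreasing, so $x_k\in\mathscr L$. By A1 and C3, the triples $(x_k,s_k,d_k)$ lie in a compact set.

Fix $\varepsilon>0$. By (3), $\psi_k''(\alpha)$ is the value at $(x_k,s_k,d_k,\alpha)$ of a continuous function that does not depend on $k$. Uniform continuity gives $\tau\in(0,1]$ such that

$$\psi_k''(\alpha)<\psi_k''(0)+(1-\gamma_2)\varepsilon\quad\text{for all }k\text{ and all }\alpha\in[0,\tau].$$

Whenever $\psi_k''(0)\le-\varepsilon$, this inequality implies (6). Hence $\alpha_k\ge\tau$, and (4) yields

$$f(x_k)-f(x_{k+1})\ge\tfrac12\gamma_1\varepsilon\tau^2 .$$

For backtracking, replace $\tau$ by $\delta\tau$ in these two bounds. Since $f$ is bounded below on $\mathscr L$, such a decrease occurs only finitely often. Therefore $\psi_k''(0)\to0$, and (9) gives $g_k^{\mathrm T}s_k\to0$ and $d_k^{\mathrm T}H_kd_k\to0$. Moreover, $|w_k|\le\|s_k\|\le\bar c_1\|g_k\|$, so

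$$w_k^2\le\bar c_1\|g_k\|\,|w_k|=\bar c_1|g_k^{\mathrm T}s_k|\to0 .$$

The left-hand side of (8) thus tends to zero, and so do the two nonpositive quantities on its right-hand side. $\square$

**Remark.** In [7] the constants in C3 are only said to be nonnegative. The requirement $\bar c_3>0$ is implicit there and cannot be dropped. With $\bar c_3=0$, the pair $(0,0)$ is admissible everywhere for $f(x)=\|x\|^2$, and the iterates need not move.

If $\bar\theta=0$, the proof above still gives $g_k\to0$, so every accumulation point is a critical point in $\mathscr L$. For its second limit, [7] assumes that the Hessian is positive definite at all such points, and then $\lambda_k\to0$ by continuity and compactness. The statement of [7] is therefore covered in this case as well.

## 4. Relation to earlier proofs

The analysis in [7] estimates the admissible steplengths through Taylor expansions. It treats the cases $\psi'(0)<0$ and $\psi''(0)<0$ separately, and introduces six auxiliary steplengths and four boundedness or Lipschitz constants. The limit is then taken along subsequences, with further cases to handle $w_k$. Here (7) replaces all the steplength estimates, and the inequality $w_k^2\le\bar c_1|g_k^{\mathrm T}s_k|$ replaces the final case analysis.

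The shortest related argument known to us is that of Moré and Sorensen [5]. It concerns the parabola, and does not include general weights or condition (8). For their rule with a curvature condition, they first show that $\alpha_k^2\psi_k''(0)\to0$. They then use the mean value theorem to find a point where $\psi_k''$ exceeds $\psi_k''(0)$ by a fixed fraction of $|\psi_k''(0)|$, and reach a contradiction along a subsequence. Their Armijo-type rule and the existence of steplengths require separate arguments.

The failure of (5) in Lemma 1 is the contrapositive of their mean value estimate, and that idea is theirs. Our simplification consists in fixing the interval $[0,\tau]$ before any steplength is chosen. The single chain (7) then serves for existence and for both searches, and no intermediate points, subsequences or arguments by contradiction are needed. The gain over [5] is thus one of structure, and is smaller than the gain over [7].

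Two further devices are standard. Counting the iterations that produce a fixed decrease is common in complexity analysis, see Royer and Wright [8]. The auxiliary function in Corollary 1 is the second-order analogue of the one used by Moré and Thuente [6].

## 5. Conclusions

We have derived the convergence theorem of [7] from one integrated inequality and the uniform continuity of a second derivative. Under A1 and C1–C3, every accumulation point of the iterates satisfies the second-order necessary conditions, for any twice continuously differentiable objective function and for either search. Since the conditions on the algorithm are those of [7], the result applies to any rule for selecting directions that satisfies C3.
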